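\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\big\langle #1\big\rangle}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\RR}{\mathsf R}
\newcommand{\GG}{\mathcal G}
\newcommand{\MF}{{\rm (MF)}}

\begin{document}

\title{A Short Proof of the Mean-Field Entropy Production Rate\\
in Asymmetric Networks with Fluctuating Gaussian Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pham and Gupta used a path integral to express the entropy production rate
(EPR) of a large network with time-dependent random couplings through the
correlations of one effective unit. We give a short rigorous proof of their
formula. It holds at every time and coupling strength, for a Lipschitz
activation, positive temperature, independent and identically distributed
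initial states of finite variance, and independent stationary Gaussian
couplings with a H\"older covariance. This includes Ornstein--Uhlenbeck
couplings of any positive correlation time, as well as frozen couplings.
The proof starts from $N$ independent effective units and builds a network
that has them as an exact trajectory. The couplings and noise of this network
have relative entropy $o(N)$ with respect to the true ones, so Talagrand's
inequality places a true network close to it. We also prove the relation
between the stationary EPR and the curvature of the autocorrelation, whenever
the effective mean and autocorrelation have long-time limits.
\end{abstract}

\maketitle

Dynamical mean-field theory (DMFT) replaces a large, randomly coupled network
by a single unit in a self-consistent Gaussian field~\cite{SCS}. Nonreciprocal
couplings keep such a network out of equilibrium, and its dissipation is
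measured by the entropy production rate (EPR)~\cite{Seifert}. DMFT has been
used to compute this rate for frozen couplings~\cite{Aguilera,PAP}. Pham and
Gupta~\cite{PG} extended the computation to Ornstein--Uhlenbeck (OU) couplings,
a form of disorder studied in Ref.~\cite{Suweis}. Their main result identifies
the large-$N$ EPR at any transient time. They derive it from the saddle point
of a formal path integral over the states, the local fields and their
conjugate variables.

For frozen disorder, related mean-field limits have been proved in several
ways. The first, due to Ben Arous and Guionnet~\cite{BAG}, establishes a large
deviation principle and identifies the zero of its rate function. The version
closest to our needs is Ref.~\cite{MSV}, which follows states and fields
together; see Ref.~\cite{Touboul} for a survey. A second way analyzes
discrete-time dynamics~\cite{Gerbelot,Dandi} and then removes the time step in
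both the network and its limit~\cite{CCM,MV}. Convergence rates have been
obtained by filtering and Malliavin calculus~\cite{AH} and, for training
dynamics, by a Gaussian interpolation that tracks correlation and response
functions~\cite{Bosch}.

In this Letter, we prove the result of Ref.~\cite{PG} by a direct comparison
in continuous time. The argument needs no time discretization, rate function,
filtering equation or response function. Its only large-$N$ limit theorem is
the law of large numbers for independent paths.

The network consists of $N$ units obeying
\begin{equation}
 dx_i=[-x_i+F(y_i)]\,dt+\sigma\,dB_i\ ,\qquad y=Jx\ ,
 \label{network}
\end{equation}
where the $B_i$ are independent standard Brownian motions, $\sigma^2=2T>0$,
$J_{ii}=0$, and
\begin{equation}
 J_{ij}(t)=\frac{\mu}{N}+\frac{g}{\sqrt N}\,Z_{ij}(t)\qquad (i\ne j)\ .
\end{equation}
The parameters $\mu\in\mathbb R$ and $g\ge0$ are arbitrary.
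Reference~\cite{PG} leaves its regularity hypotheses implicit. We use the
following ones throughout.

(A1) The activation $F$ is Lipschitz, with constant $L$.

(A2) The $Z_{ij}$ are independent, centered, stationary Gaussian processes
whose common covariance $q$ satisfies $q(0)-q(\tau)\le K|\tau|^\alpha$ for
some $K$ and $\alpha\in(0,1]$. We take their continuous versions.

(A3) The $x_i(0)$ are independent and identically distributed (i.i.d.), with
a fixed law of finite variance. The families $x(0)$, $Z$ and $B$ are
independent.

Both activations studied in Ref.~\cite{PG}, $F(z)=\tanh z$ and $F(z)=z$, are
covered. So are the OU kernel
$q(\tau)=\frac{1+2\tau_0}{2\tau_0}e^{-|\tau|/\tau_0}$ for every $\tau_0>0$
and the frozen case $q=1$. As in that work, the EPR is computed at positive
correlation time.

The entropy delivered to the reservoir up to time $t$ is the Stratonovich
integral
\begin{equation}
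 S_{\rm res}(t)=\frac1T\sum_i\int_0^t[F(y_i)-x_i]\circ dx_i\ .
 \label{entropy}
\end{equation}
The mean EPR per unit is
$\av{\dot s_{\rm res}(t)}=N^{-1}\frac{d}{dt}\av{S_{\rm res}(t)}$, where the
brackets average over all randomness.

The effective process is the pair $(X,Y)$ defined by
\begin{equation}
 dX=[-X+F(Y)]\,dt+\sigma\,dB\ ,\quad Y=\mu M+g\eta\ .
 \label{effective}
\end{equation}
Here $X(0)$, $B$ and $\eta$ are independent, $X(0)$ has the law of $x_i(0)$,
and $\eta$ is a centered Gaussian process with covariance
$q(t-t')C_x(t,t')$. Self-consistency means that $M(t)=\av{X(t)}$ and
$C_x(t,t')=\av{X(t)X(t')}$. A solution is required to satisfy
$\av{\max_{s\le t}X(s)^2}<\infty$ for all $t$. We write
$C_F(t,t)=\av{F(Y(t))^2}$ and $C_{xF}(t,t)=\av{X(t)F(Y(t))}$, and define
$\av{\dot s_{\rm res}(t)}^\MF$ by applying Eq.~\eqref{entropy} to this one
unit.

\medskip
\noindent\textbf{Theorem.} \textit{Assume (A1)--(A3) and $T>0$. Then
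Eq.~\eqref{effective} has a solution, unique in law, and for every $t\ge0$}
\begin{align}
 &\lim_{N\to\infty}\av{\dot s_{\rm res}(t)}=\av{\dot s_{\rm res}(t)}^\MF
 \nonumber\\
 &\qquad=\frac{C_x(t,t)+C_F(t,t)-2C_{xF}(t,t)}{T}-1\ .
 \label{EPR}
\end{align}
\textit{Suppose in addition that, as $t\to\infty$, $M(t)$ and $C_x(t+\tau,t)$
have finite limits $M_\infty$ and $C_x(\tau)$ for every $\tau\ge0$. Then
$\bar C_x(\tau)=C_x(\tau)-M_\infty^2$ is twice continuously differentiable on
$[0,\infty)$, and}
\begin{equation}
 \lim_{t\to\infty}\av{\dot s_{\rm res}(t)}^\MF
 =1-\frac{\ddot{\bar C}_x(0^+)}{T}\ .
 \label{NESS}
\end{equation}

These are Eqs.~(4), (5) and (9) of Ref.~\cite{PG}. The additional hypothesis
expresses the approach to a nonequilibrium steady state (NESS), which is
assumed there too. We now explain the proof, which is given in full in
Secs.~\ref{sec:tools}--\ref{sec:ness} below.

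The obstacle in any derivation of DMFT is that the trajectory depends on the
couplings. We therefore choose the trajectory first. Take $N$ independent
copies $(X_i,Y_i)$ of the effective process. A fresh Gaussian row, applied to
the paths $X_j$ with $j\ne i$, produces a field with nearly the law of $Y_i$,
by the law of large numbers. We can thus draw the row $\tilde J_i$ jointly
with $Y_i$ so that $\tilde y_i=(\tilde JX)_i$ is close to $Y_i$. After the
small mismatch $F(Y_i)-F(\tilde y_i)$ is absorbed into the noise, $X$ solves
Eq.~\eqref{network} exactly, with inputs $(\tilde Z,\tilde B)$.

These inputs do not have the correct joint law. However, Girsanov's formula
bounds their relative entropy with respect to that law by
\begin{equation}
 \frac1{4T}\sum_i\int_0^t\Av{[F(Y_i)-F(\tilde y_i)]^2}\,ds=o(N)\ .
\end{equation}
The correct law is Gaussian, so by Talagrand's inequality it can be restored
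by moving the inputs a distance $o(\sqrt N)$. Gronwall's inequality shows that
the trajectory also moves by $o(\sqrt N)$. The outcome is a true network
$(x,y)$ on $[0,t]$ such that, for each $s\le t$,
\begin{equation}
 \frac1N\sum_i\Av{[x_i(s)-X_i(s)]^2+[y_i(s)-Y_i(s)]^2}\to0
 \label{coupling}
\end{equation}
as $N\to\infty$ (Sec.~\ref{sec:coupling}).

The thermodynamic statements follow quickly. Since there are no self-loops,
the EPR equals $T^{-1}\av{[F(y_1)-x_1]^2}-1$ at every finite $N$, and
Eq.~\eqref{coupling} gives its limit (Sec.~\ref{sec:epr}). For
Eq.~\eqref{NESS}, we split $X$ into a thermal OU process and an independent
differentiable part. The stationary EPR is the mean square velocity of the
latter divided by $T$ (Sec.~\ref{sec:ness}).

Several ingredients come from earlier work. The change of measure from
uncoupled units, under which the fields are conditionally Gaussian, is the
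starting point of Ref.~\cite{BAG}. The contraction argument for the effective
process is standard~\cite{Sznitman,BAG}. For ordinary mean-field diffusions,
it is known that the relative entropy of independent copies with respect to
the interacting system reduces to an average over independent
variables~\cite{Lacker}, and that such copies can be read as the interacting
system with altered noise~\cite{LWW}. Choosing a solution before the disorder
is the idea of planting~\cite{ACO}. Transport inequalities are used in
Ref.~\cite{AH} to obtain concentration. What we add is the row-by-row
planting of the couplings, which makes the entropy explicit and lets the
transport inequality identify the limit.

In summary, under (A1)--(A3) and at positive temperature, one entropy
calculation justifies both the effective process and its EPR. We obtain no
convergence rate, and we do not address the existence of a NESS or the phase
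diagram of Ref.~\cite{PG}. The independence of the rows of $J$ is essential to
the argument. It would be interesting to find a similar construction for
partly reciprocal couplings, where the effective equation acquires a memory
term.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\Roman{section}}

\begin{center}
{\Large Supplemental Material}
\end{center}

\section{Notation and standard results}
\label{sec:tools}

Until Sec.~\ref{sec:ness}, we fix $t>0$ and work on $[0,t]$. For a continuous
path with values in a Euclidean space, let $\|x\|_\infty=\max_{s\le t}|x(s)|$.
The Wasserstein distance between two path laws is given by
$W(\nu,\nu')^2=\inf_\pi\av{\|x-x'\|_\infty^2}_\pi$, where $\pi$ runs over
their couplings, that is, over joint laws with these marginals. Relative
entropy is $H(\QQ|\PP)=\av{\ln(d\QQ/d\PP)}_\QQ$. For $a\in\mathbb R^N$ we set
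$|a|_N=|a|/\sqrt N$, and $\|J\|$ is the operator norm. We use four general
results.

\begin{enumerate}
\item \textit{Wasserstein space}~\cite{Villani}. The laws with
$\av{\|x\|_\infty^2}<\infty$ form a complete metric space under $W$.
Convergence in $W$ is equivalent to weak convergence together with convergence
of $\av{\|x\|_\infty^2}$. Optimal couplings exist and can be chosen measurably
in their marginals.

\item \textit{Talagrand's inequality}~\cite{Talagrand,FU}. Let $\gamma$ be the
joint law of finitely many independent, centered, continuous Gaussian
processes whose variances never exceed $V$. For every law $\gamma'$,
\begin{equation}
 W(\gamma',\gamma)^2\le2V\,H(\gamma'|\gamma)\ .
 \label{T2}
\end{equation}
The usual statement has the Cameron--Martin norm and the constant $2$. It
implies Eq.~\eqref{T2} because $\|h\|_\infty^2\le V\|h\|_{\rm CM}^2$.

\item \textit{Girsanov's theorem}~\cite{KS}. Let $w$ be a Brownian motion in
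$\mathbb R^N$, and let $f$ be a progressively measurable functional of $w$
with $|f(s)|\le K(1+\max_{r\le s}|w(r)|)$. Then
$\exp(\int_0^tf\cdot dw-\frac12\int_0^t|f|^2ds)$ is a probability density,
under which $w-\int_0^\cdot f\,ds$ is a Brownian motion.

\item \textit{Norm of a Gaussian matrix}~\cite{DS}. An $N\times N$ matrix $G$
with independent standard Gaussian entries satisfies
${\rm Prob}(\|G\|>2\sqrt N+r)\le e^{-r^2/2}$ for $r>0$.
\end{enumerate}

Deleting the diagonal of $G$ is a conditional expectation, so by Jensen's
inequality it does not increase the exponential moments of the norm. The mean
part of $J$ has norm at most $|\mu|$. Hence
\begin{equation}
 \sup_{N,s}\Av{e^{p\|J(s)\|}}<\infty\qquad\text{for every }p>0\ .
 \label{norm}
\end{equation}
We also recall that averages of i.i.d.\ integrable variables are uniformly
integrable, as are products of two independent uniformly integrable factors.

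\section{Construction of the effective process}
\label{sec:effective}

Let $\nu$ be a law of real paths with $\av{\|x\|_\infty^2}_\nu<\infty$. Denote
by $\GG(\nu)$ the law of the Gaussian process with mean $\mu\av{x(s)}_\nu$ and
covariance $g^2q(s-r)\av{x(s)x(r)}_\nu$. This is a valid covariance, namely
that of $gZ_{12}(s)x(s)$ with $x\sim\nu$ independent of $Z_{12}$. The process
is continuous in mean square, so it has a jointly measurable version.

Given a coupling $\pi$ of $\nu$ and $\nu'$, apply the same definition to the
two-component path $(x,x')\sim\pi$. The result is a Gaussian pair $(Y,Y')$
with marginals $\GG(\nu)$ and $\GG(\nu')$. With $\kappa^2=\mu^2+g^2q(0)$, it
satisfies
\begin{equation}
 \Av{[Y(s)-Y'(s)]^2}
 =\mu^2\av{x(s)-x'(s)}_\pi^2+g^2q(0)\Av{[x(s)-x'(s)]^2}_\pi
 \le\kappa^2\Av{[x(s)-x'(s)]^2}_\pi\ .
 \label{field}
\end{equation}
Taking $x'=0$ gives $\av{Y(s)^2}\le\kappa^2\av{x(s)^2}_\nu$.

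Let $\Gamma\nu$ be the law of
\begin{equation}
 X(s)=e^{-s}X(0)+\int_0^se^{-(s-r)}F(Y(r))\,dr+\sigma\int_0^se^{-(s-r)}dB(r)\ ,
 \label{Duhamel}
\end{equation}
where $X(0)$, $B$ and $Y\sim\GG(\nu)$ are independent. It again has a finite
second moment, and the solutions of Eq.~\eqref{effective} correspond to the
fixed points of $\Gamma$. Drive Eq.~\eqref{Duhamel} by the pair $(Y,Y')$
above, with the same $X(0)$ and $B$. For $\lambda>0$, the Cauchy--Schwarz
inequality gives
\[
 \max_{s\le t}e^{-2\lambda s}[X(s)-X'(s)]^2
 \le\frac{L^2}{2\lambda}\int_0^te^{-2\lambda r}[Y(r)-Y'(r)]^2dr\ .
\]
Let $W_\lambda$ be the Wasserstein distance for the equivalent norm
$\max_se^{-\lambda s}|x(s)|$. By Eq.~\eqref{field},
$W_\lambda(\Gamma\nu,\Gamma\nu')^2\le(L^2\kappa^2t/2\lambda)\,W_\lambda(\nu,\nu')^2$.
For large $\lambda$, $\Gamma$ is a contraction and has a unique fixed point.
From now on, $\nu$ denotes this fixed point. By uniqueness, the solutions for
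different $t$ are consistent and define a solution for all times.

We need one regularity bound. On a time interval where $C_x(s,s)$ is bounded,
the drift $F(Y)-X$ is bounded in mean square. Thus
$\av{[X(s)-X(r)]^2}=O(|s-r|)$ for $|s-r|\le1$, and
\begin{equation}
 \Av{[Y(s)-Y(r)]^2}\le\kappa^2\Av{[X(s)-X(r)]^2}+2g^2[q(0)-q(s-r)]\,C_x(s,r)
 \le K'|s-r|^\alpha\ ,
 \label{Holder}
\end{equation}
where $K'$ depends on the interval only through the bound on $C_x(s,s)$.
Being Gaussian, $Y$ has a continuous version by Kolmogorov's criterion.

\section{Derivation of the mean-field limit Eq.~(\ref{coupling})}
\label{sec:coupling}

\subsection{Planting the couplings}

We begin with a reference measure $\RR$ under which the units do not interact.
Let $dx_i=-x_i\,ds+\sigma\,dw_i$, where $x(0)$ and $Z$ have their prescribed
laws, $w$ is a Brownian motion, and the three are independent. Set $y=Jx$ and
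$x_{-i}=(x_j)_{j\ne i}$. Given $x$, the fields $y_i$ are independent, because
they use different rows of $Z$. Their means and covariances show that $y_i$
has conditional law $\GG(\nu_i)$, where
\[
 \nu_i=\frac1N\Big(\delta_0+\sum_{j\ne i}\delta_{x_j}\Big)
\]
depends only on $x_{-i}$.

Choose measurably an optimal coupling of $\nu_i$ and $\nu$, and let
$\Pi(x_{-i})$ be the law of the corresponding Gaussian pair in
Eq.~\eqref{field}. Its marginals $\GG(\nu_i)$ and $\GG(\nu)$ are both laws of
continuous paths. Given $(x,Z)$, draw $Y_1,\dots,Y_N$ independently, taking
$Y_i$ from the conditional law of the second component of $\Pi(x_{-i})$ given
that the first equals $y_i$. Then, under $\RR$,
\begin{equation}
 \text{given $x$, the pairs $(y_i,Y_i)$ are independent, with laws }\Pi(x_{-i})\ .
 \label{pairs}
\end{equation}
The second marginal of $\Pi(x_{-i})$ does not depend on $x$. Hence the $Y_i$
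are i.i.d.\ with law $\GG(\nu)$, and $Y=(Y_i)_i$ is independent of $x$.

Now switch on either of the two fields. Define
\begin{equation}
 \frac{d\PP}{d\RR}=D(y)\ ,\qquad\frac{d\QQ}{d\RR}=D(Y)\ ,\qquad
 D(h)=\exp\sum_i\Big[\frac1\sigma\int_0^tF(h_i)\,dw_i
 -\frac1{2\sigma^2}\int_0^tF(h_i)^2ds\Big]\ ,
 \label{densities}
\end{equation}
and set
\[
 B_i=w_i-\frac1\sigma\int_0^\cdot F(y_i)\,ds\ ,\qquad
 \beta_i=w_i-\frac1\sigma\int_0^\cdot F(Y_i)\,ds\ .
\]
We apply Girsanov's theorem twice, conditionally on $(x(0),Z)$ for $\PP$ and
conditionally on $(x(0),Y)$ for $\QQ$. Each conditioning is independent of
$w$. In the first case the growth condition follows from (A1) and the
continuity of $Z$. In the second the integrand is a fixed continuous function.
We find that $\PP$ and $\QQ$ are probability measures equivalent to $\RR$,
with the following properties.

\begin{itemize}
\item Under $\PP$, $(x(0),Z)$ keeps its law and $B$ is a Brownian motion
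independent of it. Thus $(x,y)$ is the network~\eqref{network}.
\item Under $\QQ$, $(x(0),Y)$ keeps its law and $\beta$ is a Brownian motion
independent of it. Since $\Gamma\nu=\nu$, the pairs $(x_i,Y_i)$ are i.i.d.\
copies of the effective process, driven by the $\beta_i$.
\end{itemize}

The stochastic integrals in Eq.~\eqref{densities} are limits in probability of
left-endpoint Riemann sums. Their values therefore do not depend on the
filtration used, or on which of the three measures is in force.

\subsection{Calculation of the relative entropy}

By Eq.~\eqref{pairs}, the conditional law of $y_i$ given $(x,Y)$ under $\RR$
is that of the first component of $\Pi(x_{-i})$ given that the second equals
$Y_i$. The same is true under $\QQ$, because the density $D(Y)$ is a function
of $(x,Y)$. The path $\beta_i$ is also a function of $(x,Y)$, and under $\QQ$
the three objects $x_{-i}$, $Y_i\sim\GG(\nu)$ and $\beta_i$ are independent.
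Consequently, under $\QQ$,
\begin{equation}
 (y_i,Y_i)\text{ has law $\Pi(x_{-i})$ given $x_{-i}$, and is independent of }\beta_i\ .
 \label{key}
\end{equation}
The first property and Eq.~\eqref{field} give, for all $i$ and $s\le t$,
\begin{equation}
 \Av{[y_i(s)-Y_i(s)]^2}_\QQ\le\kappa^2\varepsilon_N\ ,\qquad
 \varepsilon_N=\Av{W(\nu_1,\nu)^2}_\QQ\ .
 \label{mismatch}
\end{equation}
Under $\QQ$ the paths $x_j$ are i.i.d.\ with law $\nu$. Along an infinite
i.i.d.\ sequence, the law of large numbers gives $\nu_1\to\nu$ almost surely,
both weakly and in second moment, hence in $W$. The bound
$W(\nu_1,\nu)^2\le2N^{-1}\sum_j\|x_j\|_\infty^2+2\av{\|x\|_\infty^2}_\nu$
gives uniform integrability. Therefore $\varepsilon_N\to0$.

Substituting $dw_i=d\beta_i+\sigma^{-1}F(Y_i)\,ds$ into
Eq.~\eqref{densities} yields
\[
 \ln\frac{d\QQ}{d\PP}=\sum_i\Big\{\frac1\sigma\int_0^t[F(Y_i)-F(y_i)]\,d\beta_i
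 +\frac1{2\sigma^2}\int_0^t[F(Y_i)-F(y_i)]^2ds\Big\}\ .
\]
Under $\QQ$, the integrand of each stochastic integral is square integrable by
Eq.~\eqref{mismatch} and independent of $\beta_i$ by Eq.~\eqref{key}. These
integrals have mean zero, so
\begin{equation}
 H(\QQ|\PP)\le\frac{L^2\kappa^2t}{2\sigma^2}\,N\varepsilon_N=o(N)\ .
 \label{H}
\end{equation}

\subsection{Return to the true network}

By the definition of $B$, the path $x$ solves Eq.~\eqref{network} with inputs
$\omega=(Z,B)$ under either measure. The initial state has the same law under
both. Under $\PP$, the inputs are independent of it and have a Gaussian law
$\gamma$, to which Eq.~\eqref{T2} applies with $V=\max\{q(0),t\}$. Let
$\gamma_{x(0)}$ be their conditional law given $x(0)$ under $\QQ$. The chain
rule for relative entropy gives $\av{H(\gamma_{x(0)}|\gamma)}\le H(\QQ|\PP)$.

Take a sample from $\QQ$, and rename its variables $(x,y,Y,J,B,\omega)$ as
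$(X,\tilde y,Y,\tilde J,\tilde B,\tilde\omega)$. Conditionally on $X(0)$,
couple $\tilde\omega$ optimally to inputs $\omega\sim\gamma$. Let $(x,y)$
solve Eq.~\eqref{network} with these inputs and with $x(0)=X(0)$. Since
$\omega$ is independent of $X(0)$, this is a true network. By
Eqs.~\eqref{T2} and~\eqref{H},
\[
 \delta=N^{-1/2}\|\omega-\tilde\omega\|_\infty
 \qquad\text{satisfies}\qquad
 \av{\delta^2}\le2V\,H(\QQ|\PP)/N\to0\ .
\]
At all times $|B-\tilde B|_N\le\delta$. Also $\|J-\tilde J\|\le g\delta$,
because the Frobenius norm dominates the operator norm. Thus
\begin{equation}
 |y-\tilde y|_N=|Jx-\tilde JX|_N\le\|J\|\,|x-X|_N+g\delta\,|X|_N\ .
 \label{ydiff}
\end{equation}
Subtracting the equations for $x$ and $X$ and applying Gronwall's inequality,
we obtain
\begin{equation}
 |x(s)-X(s)|_N\le A\,\delta\Big(\sigma+Lg\int_0^t|X(r)|_N\,dr\Big)\ ,\qquad
 A=\exp\int_0^t\big(1+L\|J(r)\|\big)dr\ .
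 \label{xdiff}
\end{equation}
All moments of $A$ are bounded in $N$, by Jensen's inequality in time and
Eq.~\eqref{norm}, and $\av{|X(r)|_N^2}=C_x(r,r)$.
Equations~\eqref{xdiff}, \eqref{ydiff} and~\eqref{mismatch} now show that
$|x(s)-X(s)|_N$ and $|y(s)-Y(s)|_N$ tend to zero in probability.

It remains to check that their squares are uniformly integrable. The
quantities $|X(s)|_N^2$ and $|Y(s)|_N^2$ are averages of i.i.d.\ integrable
variables. For the network, Gronwall's inequality gives
\begin{equation}
 |x(s)|_N^2+|y(s)|_N^2\le\big(1+\|J(s)\|^2\big)A^2\times
 \frac3N\sum_i\big[x_i(0)^2+t^2F(0)^2+\sigma^2\|B_i\|_\infty^2\big]\ .
 \label{UI}
\end{equation}
The first factor has bounded moments of all orders. The second is independent
of it and is again an average of i.i.d.\ integrable variables. The product is
uniformly integrable over $N$ and $s\le t$, which proves
Eq.~\eqref{coupling}.

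\section{Derivation of the transient EPR Eq.~(\ref{EPR})}
\label{sec:epr}

Let $b_i=F(y_i)-x_i$, and let $\Delta$ denote increments along deterministic
partitions of $[0,t]$ whose mesh tends to zero. The integral
$\int b_i\circ dx_i$ is the limit in probability of trapezoidal sums. It
equals the It\^o integral plus the limit of $\frac12\sum\Delta b_i\,\Delta x_i$.

We evaluate this correction under $\RR$. Let $f$ be $F(y_i)$ or $F(Y_i)$. By
Eq.~\eqref{pairs}, $f$ is independent of $w_i$. Given $f$, the sum
$\sum\Delta f\,\Delta w_i$ is therefore centered, with variance at most
$t\max(\Delta f)^2$, which tends to zero by continuity. As $x_i-\sigma w_i$ is
continuously differentiable, we have $\sum\Delta f\,\Delta x_i\to0$ and
$\sum(\Delta x_i)^2\to2Tt$ in probability. These limits also hold under the
equivalent measures $\PP$ and $\QQ$. For the network, this gives
\[
 \int_0^tb_i\circ dx_i=\int_0^tb_i^2\,ds+\sigma\int_0^tb_i\,dB_i-Tt\ ,
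\]
and the same identity holds for the effective process, with $(Y_i,\beta_i)$ in
place of $(y_i,B_i)$. In both cases the drift is continuous in mean square, by
Eq.~\eqref{UI} for the network and Eq.~\eqref{Holder} for the effective
process. So the It\^o integrals have mean zero, and we may differentiate the
averages:
\begin{equation}
 \av{\dot s_{\rm res}(t)}=\frac{\Av{|F(y(t))-x(t)|_N^2}}{T}-1\ ,\qquad
 \av{\dot s_{\rm res}(t)}^\MF=\frac{\Av{[F(Y(t))-X(t)]^2}}{T}-1\ .
 \label{rates}
\end{equation}
Here $F$ acts componentwise, and at $t=0$ the derivatives are one-sided.

By Eq.~\eqref{coupling} and (A1), at each time the vectors
$(F(y_i)-x_i)_i$ and $(F(Y_i)-X_i)_i$ differ by $o(1)$ in the norm
$\av{|\cdot|_N^2}^{1/2}$. The squared norm of the second is
$\av{[F(Y)-X]^2}$ for every $N$. Hence the first rate in Eq.~\eqref{rates}
converges to the second, and expanding the square gives Eq.~\eqref{EPR}.

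\section{Derivation of the stationary EPR Eq.~(\ref{NESS})}
\label{sec:ness}

Write $X=u+v$, where $v$ is the last term of Eq.~\eqref{Duhamel}. Then
$\dot u=F(Y)-u$, while $v$ is centered and independent of $(u,Y)$, with
$\av{v(t+\tau)v(t)}=Te^{-\tau}(1-e^{-2t})$ for $\tau\ge0$. Since
$F(Y)-X=\dot u-v$, Eq.~\eqref{rates} becomes
\begin{equation}
 \av{\dot s_{\rm res}(t)}^\MF=\frac{\av{\dot u(t)^2}}{T}-e^{-2t}\ .
 \label{velocity}
\end{equation}
Under the additional hypothesis of the theorem, $\av{u(t+\tau)u(t)}$ converges
as $t\to\infty$ to
\begin{equation}
 c(\tau)=C_x(|\tau|)-Te^{-|\tau|}\ .
 \label{c}
\end{equation}

The function $C_x(t,t)$ is continuous and convergent, hence bounded on
$[0,\infty)$. Therefore $u$, $Y$ and $\dot u$ are bounded in mean square.
Together with Eq.~\eqref{Holder}, this makes $\dot u=F(Y)-u$ uniformly
continuous in mean square on $[0,\infty)$. It follows that
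$[u(t+\tau)-u(t)]/\tau\to\dot u(t)$ in mean square as $\tau\downarrow0$,
uniformly in $t$. This uniformity allows us to exchange limits:
\begin{equation}
 \lim_{t\to\infty}\av{\dot u(t)^2}
 =\lim_{\tau\downarrow0}\lim_{t\to\infty}\frac{\Av{[u(t+\tau)-u(t)]^2}}{\tau^2}
 =\lim_{\tau\downarrow0}\frac{2[c(0)-c(\tau)]}{\tau^2}\ ,
 \label{exchange}
\end{equation}
and it shows that these limits exist and are finite.

The function $c$ is even and positive definite, as a limit of correlation
functions, and it is continuous at zero by Eq.~\eqref{exchange}. Bochner's
theorem gives $c(\tau)=\int\cos(k\tau)\,\rho(dk)$ for a finite positive
measure $\rho$. Fatou's lemma applied to Eq.~\eqref{exchange} gives
$\int k^2\rho(dk)<\infty$. Thus $c$ is twice continuously differentiable, and
the limit~\eqref{exchange} equals $-\ddot c(0)$. By Eq.~\eqref{c},
$\bar C_x$ has the same regularity on $[0,\infty)$, and
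$-\ddot c(0)=T-\ddot{\bar C}_x(0^+)$. Inserting this into
Eq.~\eqref{velocity} gives Eq.~\eqref{NESS} and completes the proof of the
theorem. \hfill$\square$

\end{document}
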